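# The Minimax Control Law for Every Reset Window

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a homogeneous two-state controlled process with binary actions and binary observations. A learner receives $N$ training episodes of $L$ observations each and must then act for $H$ steps. The minimax control loss was known for $L=3$. We determine it up to absolute constants for all $N\ge1$, $L\ge3$ and $H\ge8$. For $L\le H$ and $K=H/L$, it is

$$H\min\Big\{1,\ \sqrt{K/N}+L^{-1/2}\min\big\{\sqrt{\log(1+K/\sqrt N)},\ K^2/\sqrt N\big\}\Big\}.$$

Windows longer than $H$ give no further gain. The law contains a logarithmic regime that triples cannot show. It also identifies $H^{3/4}$ as the window length from which the total number of observations determines the loss at every budget. No mixing, signal-strength or positivity assumption is made.

## 1 Introduction

A controller is often trained on episodes much shorter than those it will face. The designer must then decide whether to spend data on more episodes or on longer ones.

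*Reset-Window Limits for Latent World-Model Interfaces* (Anonymous, 2027; RWL below) studies this choice for a two-state process. With three observations per episode, it proves that the minimax loss has order $\min\{H,H^{3/2}N^{-1/4},H^3N^{-1/2}\}$. For longer episodes it treats one pair of models known to the learner, and leaves the full class open.

We make two contributions.

1. We prove matching bounds on the full class for every window length (Theorem 1). There is no logarithmic gap, and $L=3$ gives the rate of RWL.
2. We determine when the window matters (Corollary 2). Logarithmic windows reduce the observations needed for fixed per-step accuracy from order $H^2$ to order $H$. Windows of order $H^{3/4}$ are necessary and sufficient to remove the extra cost of short episodes at all budgets.

The main new tool is a robustness bound for optimal belief policies. It converts relative errors in transition probabilities into control loss without an extra horizon factor.

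## 2 The length-$L$ reset interface

The model is that of RWL. States and observations are $S_t,X_t\in\{-1,+1\}$, actions are $A_t\in\{0,1\}$, and

$$\mathbb E[X_t\mid S_t]=\mu+\rho S_t,\qquad \mathbb E[S_{t+1}\mid S_t,A_t=a]=b_a+\beta_aS_t,$$

where $\rho\ge0$, $|\mu|+\rho\le1$ and $|b_a|+|\beta_a|\le1$. Emissions and transitions are conditionally independent of the past. Each episode begins in an independent uniform state, and $A_t$ is chosen after $X_t$ is seen.

Training consists of $N$ episodes with $L$ observations each. Training actions may depend on everything observed so far. The learner $\mathcal A$ outputs a policy on observable histories, whose value is $V_M(\pi)=\mathbb E\sum_{t<H}(1+X_t)/2$. With $V_M^*$ the best such value, define

$$R_{\mathcal C}(N,L,H)=\inf_{\mathcal A}\sup_{M\in\mathcal C}\mathbb E[V_M^*-V_M(\pi_{\mathcal A})].$$

We write $R_{\rm gen}$ for the full class and $R_{\rm sym}$ for the subclass $\mu=0$. Throughout, $c,C$ and the constants in $\lesssim,\asymp,O(\cdot)$ are absolute.

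## 3 Joint minimax law in budget, window and horizon

**Theorem 1 (all-window control law).** Let $N\ge1$, $L\ge3$ and $H\ge8$. Put $\bar L=\min\{L,H\}$, $K=H/\bar L$ and

$$\Phi(w)=\sqrt K\,w+\bar L^{-1/2}\min\big\{\sqrt{\log(1+Kw)},\ K^2w\big\},\qquad F=H\min\{1,\Phi(N^{-1/2})\}.$$

Then $cF\le R_{\rm sym}(N,L,H)\le R_{\rm gen}(N,L,H)\le CF$.

### 3.1 Reading the law

Let $L\le H$. The first term contributes $H^{3/2}(NL)^{-1/2}$, and is unavoidable even if the state is observed. The second term has three regimes.

| Budget | Contribution | Mechanism |
|---|---|---|
| $N\le K^2$ | $H\sqrt{\log(1+K/\sqrt N)/L}$ | Unusual runs of emissions imitate rare state changes. |
| $K^2\le N\le K^6$ | $H^{3/2}L^{-1}N^{-1/4}$ | Persistence is seen only through weak correlations. |
| $N\ge K^6$ | $H^3L^{-5/2}N^{-1/2}$ | Persistence is seen through the curvature of the mean. |

For $L=3$, the first row saturates at $H$ and the other two are the remaining branches of RWL. For $L\ge H$, the law is $H/\sqrt N$.

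### 3.2 Proof roadmap

Appendix A proves the upper bound. It starts from an exact identity for the supporting lines of the fitted value function, which may be evaluated along any adapted process. For weak signals, we choose a process that follows the difference of the open-loop means. For strong signals, we choose points slightly outside the belief interval, where convexity gives the emission term a favourable sign.

Appendix B proves the lower bound. One comparison covers all signal strengths, and one divergence bound gives all three rows of the table.

### 3.3 The learner in outline

A first stage estimates the signal strength and the relaxation time of each action up to constant factors. A second stage runs boundedly many experiments at these scales. When the signal is strong, they include sequential searches for rare transitions. The learner fits one legal model to both stages and returns its optimal policy.

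## 4 When the window matters

**Corollary 2.** Let $3\le L\le H$, and let $R$ be either risk.

1. We have
$$\sup_N\frac{R(N,L,H)}{H\min\{1,\sqrt{H/(NL)}\}}\asymp1+\frac{H^{3/2}}{L^2}.$$
2. For $\epsilon\le c$, loss at most $\epsilon H$ requires $N\ge cK/\epsilon^2$ and $N\ge K^2e^{-C\epsilon^2L}$. If $L\ge C\epsilon^{-2}\log H$, then $N\ge CK/\epsilon^2$ suffices.
3. With $3H^4$ observations, triples give loss of order $H^{1/2}$ and full-length episodes give loss of order $H^{-1/2}$.

*Proof.* The ratio of the second term of $\Phi$ to the first is at most $K^{3/2}L^{-1/2}$, with equality for large $N$. This gives the first claim. The others follow by substitution in Theorem 1. ∎

The third claim is the full-class version of the comparison that RWL makes for a known pair.

## 5 Boundary and related work

RWL is the closest work, and we reuse three of its ideas. These are the identities that express $\beta_a$ as a ratio of observable moments, the split by signal size, and the absorbing and common-drift hard pairs. We apply them at every time scale. The strong-signal analysis has no counterpart there.

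Abraham, Gassiat and Naulet (2021) give minimax parameter rates for uncontrolled two-state chains with a spectral gap. Jin et al. (2020) and Liu et al. (2022) learn POMDPs from full-length episodes under revealing conditions. Demirci, Kara and Yüksel (2025) bound the effect of model perturbations through Wasserstein regularity of the belief process. Li, Wang and Yang (2021) obtain episode counts independent of the horizon for observed states. Their perturbation analysis is the precedent for seeking relative accuracy in transition probabilities.

Several of our tools are classical. Supporting lines are the alpha vectors of Smallwood and Sondik (1973), and our identity extends the simulation lemma (Kearns and Singh, 2002). The sign argument is in the spirit of least favourable pairs (Huber, 1965). The second-stage fit is a continuously updated moment criterion (Hansen, Heaton and Yaron, 1996). The searches adapt sequential change detection (Page, 1954). Varying a gap to cancel readout error is familiar from randomized benchmarking (Magesan, Gambetta and Emerson, 2011).

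## 6 Limitations

We keep the two states, binary alphabets and uniform reset of RWL. Unlike RWL, we give no numerical constants and no running-time bound. Our learner is adaptive, and we do not know whether open-loop logging attains the same law. We do not treat $L\le2$.

## 7 Conclusion

The cost of learning to control this process is now known in all three resources. Episode length matters beyond the observation count up to $L\asymp H^{3/4}$. From there to $H$ only the observation count matters, and past $H$ only the episode count does.

# Supplementary Material

## A The upper bound for every window

### A.1 Coordinates and conventions

We may assume $L\le H$, by truncating episodes. We may also assume $N\ge C$, since otherwise $F\asymp H$.

In this appendix states and observations take values in $\{0,1\}$, so the reward is $X_t$. Let $u\le v$ be the probabilities of $X_t=1$ in states $0$ and $1$. Then $v-u=\rho$. Put

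$$Y_t=u+\rho S_t,\quad \bar y=\tfrac{u+v}2,\quad z_t=Y_t-\bar y,\quad s^2=v(1-u),\quad \sigma=\rho^2/s^2.$$

For $y\in[u,v]$,

$$s^2-\rho\le y(1-y)\le s^2,\qquad \bar y(1-\bar y)\ge s^2/4,\qquad \rho^2\le\sigma\le\rho\le s^2.\tag{1}$$

Let $q_a$ and $p_a$ be the probabilities of $0\to1$ and $1\to0$ under action $a$. Then $\beta_a=1-p_a-q_a$, and action $a$ maps the mean of $Y_t$ by

$$P_a(y)=\bar y+C_a+\beta_a(y-\bar y),\qquad C_a=\rho(q_a-p_a)/2.$$

For an action word $W$, let $\beta_W$ be the product of its $\beta$'s, and let $\bar z_W$ be the mean of $z$ after playing $W$ from the reset. Put $\beta_+=\max\{\beta_0,\beta_1,0\}$.

An observation moves the conditional mean $y$ of $Y_t$ by $(y-u)(v-y)(X_t-y)/(y(1-y))$. This increment is centered and has mean absolute value at most $\rho^2/2$. Its variance is

$$\frac{(y-u)^2}{y}\cdot\frac{(v-y)^2}{1-y}\le\frac{\rho^4}{s^2}.\tag{2}$$

Primes refer to a second model $M'$, and $\Delta$ means primed minus unprimed. Put $\bar u=u(1-u)+u'(1-u')$. Replacing $u$ by $u'$ during $j$ steps of an adaptive experiment changes its law in total variation by at most

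$$C\min\{j|\Delta u|,\ \sqrt{j/\bar u}\,|\Delta u|\}.\tag{3}$$

The first bound follows by coupling and the second by multiplying Hellinger affinities. The same holds for $v$.

Let $\pi'$ be optimal for $M'$, and put $\operatorname{gap}(M',M)=V^*_{M'}-V_M(\pi')$. Then

$$\mathrm{Loss}:=V_M^*-V_M(\pi')\le\min\{\rho H,\ \operatorname{gap}(M',M)+\operatorname{gap}(M,M')\}.\tag{4}$$

### A.2 The supporting-line identity

Let $\rho'>0$. Let $U_t(y)$ be the optimal remaining reward in $M'$ from predicted mean $y\in[u',v']$. This is a convex function. The policy $\pi'$ maximizes $U_{t+1}\circ P'_a$ at its posterior, with fixed tie-breaking. An observation that is impossible in $M'$ leaves its belief unchanged.

Given the controller's current belief, let $\alpha_t$ be the affine function whose values at $u',v'$ are the remaining rewards of $\pi'$ in $M'$ from states $0,1$. It supports $U_t$ at that belief. Write $D_t$ for its slope. We append a dummy last action and set $\alpha_H=0$.

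Let $\alpha^x=\alpha_{t+1}\circ P'_{A_t}$ on the branch $X_t=x$. These two lines support the convex function $\max_aU_{t+1}\circ P'_a$ at two ordered posteriors, and they coincide if the posteriors do. Hence $\alpha^1(e)-\alpha^0(e)=J_t(e-\theta_t)$ with $J_t\ge0$ and $\theta_t\in[u',v']$. Comparing values at $u'$ and $v'$ shows that, for every real $e$,

$$\alpha_t(e)=e+\alpha^0(e)+J_t[e(e-\theta_t)-(e-u')(e-v')].\tag{5}$$

Now run $\pi'$ in $M$. Let $\mathcal F_t$ contain $S_0,\dots,S_t$ and the public history before $X_t$.

**Lemma 3.**

(i) At every belief, $|D_t|\le\min\{H,1/(1-\beta'_+)\}$.

(ii) For any bounded adapted process $e_t$,

$$\mathbb E[\alpha_{t_0}(e_{t_0})-\alpha_{t_1}(e_{t_1})]=\sum_{t_0\le t<t_1}\mathbb E[e_t+D_{t+1}r_t-J_t\Xi_t],$$

where

$$r_t=P'_{A_t}(e_t)-\mathbb E[e_{t+1}\mid\mathcal F_t,X_t],\qquad \Xi_t=(Y_t-e_t)(e_t-\theta_t)+(e_t-u')(e_t-v').$$

(iii) Suppose all $|D_t|\le T$. Put $\bar\rho=\rho+\rho'+|\Delta\bar y|$ and $T_1=\max\{t_1-t_0,T\}$. Over the same interval,

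$$\sum\mathbb EJ_t\lesssim T_1\Big(\frac{\sqrt T}s+\frac{\bar\rho T}{s^2}\Big),\qquad \sum\mathbb E(1-\beta'^2_{A_t})D_{t+1}^2\lesssim T_1T\Big(1+\frac{\bar\rho^2T}{s^2}\Big).$$

Parts (ii) and (iii) also hold conditionally on $\mathcal F_{t_0}$.

*Proof.* By (5), $D_t-1$ is a convex combination of the two values of $\beta'_{A_t}D_{t+1}$, with weight $u'+v'-\theta_t$ on $X_t=1$. So $|D_t|\le H-t$. If $B=1/(1-\beta'_+)$ is finite, each map $D\mapsto1+\beta'_aD$ preserves $[1-B,B]$. This proves (i).

Also by (5), $\mathbb E[\alpha^{X_t}(e_t)\mid\mathcal F_t]=\alpha_t(e_t)-e_t+J_t\Xi_t$. Telescoping gives (ii).

Given $\mathcal F_t$, the variable $\beta'_{A_t}D_{t+1}$ has mean within $1+\bar\rho J_t$ of $D_t$, and variance $Y_t(1-Y_t)J_t^2$. Summing its second moments gives

$$\sum\mathbb E[Y_t(1-Y_t)J_t^2+(1-\beta'^2_{A_t})D_{t+1}^2]\le3TT_1+2T\bar\rho\sum\mathbb EJ_t.$$

If $\rho\le s^2/2$, then (1) and Cauchy–Schwarz give the first bound of (iii). Otherwise it follows from $J_t\le2T\le4\bar\rho T/s^2$. Substituting it back gives the second bound. ∎

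Since $V^*_{M'}=\alpha_0(\bar y')$, part (ii) yields

$$\operatorname{gap}(M',M)=D_0(\bar y'-\mathbb Ee_0)+\sum_{t<H}\mathbb E[e_t-Y_t+D_{t+1}r_t-J_t\Xi_t].\tag{6}$$

### A.3 Linear readings and weak-signal transfer

Fix a power of two $k$, an action $h$ and a sign $\varsigma$. A *reading* is $Z=k^{-1}\sum_{i<k}\varsigma^iX_{t+i}$, with $h$ played between its observations. The *test words* are $0^g$, $1^g$ and, for $g\ge2$, $(01)^{g/2}$, where $g\le k$ is a power of two.

Let $W$ be a test word or a concatenation of two. We use two features:

- $\mathsf m_W$ is the mean of a reading after $W$, minus its mean from the reset;
- $\mathsf c_W$ is the covariance of a reading from the reset and a second reading, with $W$ played between them.

Each experiment needs at most $4k-1$ observations. With $\kappa=k^{-1}\sum_{i<k}(\varsigma\beta_h)^i$, the Markov property gives

$$\mathsf m_W=\kappa\bar z_W,\qquad \mathsf c_W=\varsigma^{k-1}\kappa\beta_W\,\frac1k\sum_{i<k}(\varsigma\beta_h)^{k-1-i}\Big(\frac{\rho^2}4-\bar z_{h^i}^2\Big).\tag{7}$$

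In particular,

$$\mathsf m_{W_1W_2}-\mathsf m_{W_2}=\beta_{W_2}\mathsf m_{W_1},\qquad \mathsf c_{W_1W_2}=\beta_{W_2}\mathsf c_{W_1}.\tag{8}$$

Define

$$\gamma_a=1-|\beta_a|+\frac1k,\qquad \nu=\rho+\frac s{\sqrt k},\qquad \chi=\frac{\rho^2}\nu+\max_{|W|\le k}|\bar z_W|\lesssim\nu.$$

Changing $k$ by a constant factor changes these quantities by constant factors.

Call $(k,h,\varsigma,g_0,g_1)$ *tuned* to $M$ if

- $|\beta_h|=\max_a|\beta_a|\ge1/2$, $\varsigma=\operatorname{sgn}\beta_h$ and $k(1-|\beta_h|)\lesssim1$;
- each $g_a\le k$ is a power of two with $g_a\asymp1/\gamma_a$.

Its *core words* are $0,1,0^{g_0},1^{g_1}$, together with $(01)^{g/2}$ if $g=\min_ag_a\ge2$. For a tuned design, $\kappa\asymp1$. Also $|\mathsf c_h|\asymp\rho^2$, because $|\bar z_{h^i}|\le\rho(1-|\beta_h|^i)/2$.

**Lemma 4.** For a tuned design, suppose $|\Delta\mathsf m_W|\le\varepsilon\nu$ and $|\Delta\mathsf c_W|\le\varepsilon\nu^2$ on all core words and concatenations of two. If $\eta:=\varepsilon\nu/\chi\le c$, then $\rho'>0$, and for some $|\zeta|\lesssim\varepsilon\nu$,

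$$|\Delta\beta_a|\lesssim\eta\gamma_a,\qquad |\Delta C_a-\zeta(1-\beta'_a)|\lesssim\varepsilon\nu\gamma_a,$$

$$\max_{|W|\le k}|\Delta\bar z_W|\lesssim\varepsilon\nu,\qquad |\Delta(\rho^2)|\lesssim\varepsilon\nu^2.$$

*Proof.* We first show that core words control all words. For real $d_0,d_1$, define $x_\emptyset=0$ and $x_{Wa}=d_a+\beta_ax_W$. Suppose $|x_W|\le1$ on core words. We claim that, for some $|\zeta|\le1$,

$$|d_a-\zeta(1-\beta_a)|\lesssim\gamma_a,\qquad\text{and hence}\qquad\max_{|W|\le k}|x_W|\lesssim1.\tag{9}$$

If $\beta_a\ge0$, the word $a^{g_a}$ gives $|d_a|\lesssim\gamma_a$, and any $|\zeta|\le1$ works for this action. If $\beta_a<0$, put $\zeta_a=d_a/(1-\beta_a)$. When only one action is of this kind, take its $\zeta_a$. When both are,

$$x_{01}=(\zeta_1-\zeta_0)(1-\beta_1)+\zeta_0(1-\beta_0\beta_1).$$

The alternating word then gives $|\zeta_1-\zeta_0|\lesssim\max_a\gamma_a$, a bound that is trivial if $g=1$. Take the $\zeta_a$ of the action with smaller $\gamma_a$. The second part of (9) follows by unrolling the recursion for $x_W-\zeta$, since

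$$\sum_t\gamma_{a_t}\prod_{j>t}|\beta_{a_j}|\le2\quad\text{along any word of length at most }k.\tag{10}$$

By (9) with $d_a=C_a$, a core word attains $\max_{|W|\le k}|\bar z_W|$ up to a constant. Thus one of $|\mathsf c_h|/\nu$ and the core values $|\mathsf m_W|$ is at least $c\chi$. That feature is nonzero in $M'$, so $\rho'>0$.

Now (8) gives $|\Delta\beta_a|+|\Delta(\beta_a^{g_a})|\lesssim\eta$. Taking logarithms when $|\beta_a|\ge1/2$ yields $|\Delta\beta_a|\lesssim\eta\gamma_a$. Consequently $\gamma'_a\asymp\gamma_a$ and $|\Delta\kappa|\lesssim\eta$. So $|\Delta\bar z_W|\lesssim\varepsilon\nu$ on core words.

Next,

$$\Delta\bar z_{Wa}=\Delta C_a+\beta'_a\Delta\bar z_W+\Delta\beta_a\bar z_W.$$

By (10), the last term contributes $O(\eta\chi)=O(\varepsilon\nu)$ in total. Applying (9) in $M'$, with $d_a$ proportional to $\Delta C_a$, gives the second and third conclusions.

Finally, solve (7) for $\rho^2$ with $W=h$. The error is $O(\varepsilon\nu^2+\eta\rho^2+\chi\varepsilon\nu)=O(\varepsilon\nu^2)$. ∎

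**Lemma 5 (weak-signal transfer).** Let $K_0\ge1$ satisfy $\min\{H,1/(1-\max_a|\beta_a|)\}\lesssim kK_0$. Put $\Lambda=\min\{\sqrt{\nu/\chi},K_0\}$.

(i) Every policy has loss $O(H\Lambda\chi)$.

(ii) Suppose also that Lemma 4 applies, $|\Delta\bar y|\lesssim\varepsilon\nu$, $s'\asymp s$, and $M'$ satisfies the condition on $K_0$. Let $T\le H$ bound the optimal slopes in both models. Then $\mathrm{Loss}\lesssim H\Lambda\varepsilon\nu K_*$, where $K_*=1+T\nu^2/s^2$.

*Proof.* Let $\bar z_t$ be $\bar z_W$ for the realized word $W=A_0\cdots A_{t-1}$. Let $\tilde z_t$ be the conditional mean of $z_t-\bar z_t$ given the public history through $X_t$. By (2),

$$\mathbb E\tilde z_{t+1}^2\le\mathbb E\beta_{A_t}^2\tilde z_t^2+\rho^4/s^2.\tag{11}$$

Both $|\bar z_t|$ and $|\tilde z_t|$ are at most $\rho\le\sqrt{\chi\nu}$. Cutting the word into blocks of length $k$ gives $|\bar z_t|\lesssim K_0\chi$. If $\rho\le s/\sqrt k$, then (11) gives $\|\tilde z_t\|_2\lesssim\rho^2\sqrt{kK_0}/s\lesssim K_0\chi$. Otherwise $\chi\asymp\nu$. In both cases,

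$$|\bar z_t|+\|\tilde z_t\|_2\lesssim\Lambda\chi.$$

This proves (i).

Under the hypotheses of (ii), $\rho'^2\lesssim\chi\nu$ and $\max_{|W|\le k}|\bar z'_W|\lesssim\chi$. All the bounds we use therefore hold with the models exchanged. By (4), it suffices to bound one gap.

Put $f_t=\Delta C_a-\zeta(1-\beta'_a)+\Delta\beta_a\bar z_t$ with $a=A_t$, so that $|f_t|\lesssim\gamma_a\Lambda\varepsilon\nu$. Apply (6) with

$$e_t=\bar y'+z_t+\zeta+d_t,\qquad d_0=0,\qquad d_{t+1}=\beta'_ad_t+\frac{1-|\beta'_a|}{\gamma'_a}f_t.$$

Then $|d_t|$, $|e_t-Y_t|$ and $|\bar y'-\mathbb Ee_0|$ are $O(\Lambda\varepsilon\nu)$. Since $(e_t-u')(e_t-v')=(z_t+\zeta+d_t)^2-\rho'^2/4$,

$$|\Xi_t|\lesssim\varepsilon\nu^2+\Lambda\varepsilon\nu(\sqrt{\chi\nu}+\Lambda\varepsilon\nu)\lesssim\varepsilon\nu^2.$$

By Lemma 3(iii), the emission terms total $O(H\varepsilon\nu K_*)$.

The residual is $r_t=f_t/(k\gamma'_a)+\Delta\beta_a(z_t-\bar z_t)$. The slope $D_{t+1}$ is determined by the public history through $X_t$, so we may replace $z_t-\bar z_t$ by $\tilde z_t$. Also

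$$|\Delta\beta_a|\lesssim\eta/k+\eta\sqrt{(1-\beta_a^2)(1-\beta_a'^2)}.$$

The terms containing $1/k$ total $O(H\Lambda\varepsilon\nu T/k)$, and $T/k\le K_*$. By Cauchy–Schwarz, (11) and Lemma 3(iii), the remaining term is

$$O\big(H\eta(\rho^2/s)\sqrt{TK_*}\big)=O(H\varepsilon\nu K_*).\qquad∎$$

### A.4 Strong-signal transfer

Here we use the belief coordinate $b=\mathbb P(S=1)$, in which $P_ab=q_a+\beta_ab$. Let $b^+$ be the posterior after one observation, and put $\mathcal Of(b)=\mathbb Ef(b^+)$. The function $G(b,x)=\mathbb E(b^+-x)_+-(b-x)_+$ is nonnegative and $1$-Lipschitz in $x$. For $b\le x$ it equals $(b(1-x)v-x(1-b)u)_+$, and a symmetric formula holds for $b\ge x$. Thus

$$G(b,x)\le G(x,x)=\rho x(1-x),\qquad \mathcal Of(b)-f(b)=\int G(b,x)f''(dx).\tag{12}$$

Action $0$ will be nearly the identity. We drop the subscript on $p_1,q_1,\beta_1$, and write $b^*=q/(p+q)$ for the fixed point of action $1$.

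**Lemma 6.** Suppose a model has $1-\beta_0\le1/T$, optimal slopes $O(T)$, and $0<b^*\le\rho/4$. Whenever its optimal policy plays action $1$, we have $D_{t+1}\le C/(\rho q)$.

*Proof.* Let $f(b)=U_{t+1}(u+\rho b)/\rho$. One more step adds at most $v$ to the value, so the Bellman equation gives $\mathcal O(f\circ P_a)\le f+1$. Also $|f\circ P_0-f|\le C$. Therefore $\mathcal Of\le f+C$ and, by convexity, $f\circ P_1\le f+1$.

Put $x_1=(1-\rho/2)b^*$ and $x_2=(1+\rho)b^*$. Since $P_1x_1-x_1=\rho q/2$, the right derivative of $f$ at $x_1$ is at most $2/(\rho q)$. By (12), any interval of radius $\rho b^*/8$ centered in $[x_1,x_2]$ has $f''$-mass $O(1/(\rho b^*))$. Boundedly many such intervals cover $[x_1,x_2]$, and $q\le2b^*$. So the right derivative at $x_2$ is at most $C/(\rho q)$.

Suppose action $1$ is played at $b$. If $P_1b\le x_2$, we are done. This always holds when $\beta<0$, because then $|\beta|\le q\le\rho$ and $P_1b\le q=(1+|\beta|)b^*$.

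Otherwise $\beta\ge0$ and $b>x_2$, so $b-P_1b\ge\rho q$. Optimality gives $f(P_1b)\ge f(P_0b)\ge f(b)-C$. Hence $D_{t+1}(b-P_1b)\le C$. ∎

The inequalities used in this proof are invariant under $b\mapsto1-b$, so its mirror image also holds.

**Lemma 7 (strong-signal transfer).** Let $T\le H$ be an integer with $\sigma T\ge1$, and let $\delta\le c$. Suppose $1-\beta_0$ and $1-\beta'_0$ are at most $1/T$, and both models have optimal slopes $O(T)$. Assume the following.

(H1) We have $|\Delta u|+|\Delta v|\le\rho\delta$. Exchanging the two emission channels for $T$ steps changes the joint law of states and observations by at most $\delta$, under any policy and transitions.

(H2) For both actions, $|\Delta\beta_a|\le\rho\delta(1-|\beta_a|)+\delta/T$.

(H3) For both actions, $|\Delta q_a|\le\delta\big(q_a+\frac{1-\beta_a}{\sigma T}+\frac1T\big)$, and likewise for $p_a$.

Then $\mathrm{Loss}\lesssim\rho\delta H$.

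*Proof.* The hypotheses are symmetric in the models up to constants, so we bound one gap.

**Reduction to a block.** Put $Y'_t=u'+\rho'S_t$. For a block $[t_0,t_1)$ of length at most $T$, let

$$\Theta=\alpha_{t_0}(Y'_{t_0})-\alpha_{t_1}(Y'_{t_1})-\sum_{t_0\le t<t_1}Y'_t.$$

Since $|Y_t-Y'_t|\le\rho\delta$, it suffices to show $\mathbb E[\Theta\mid\mathcal F_{t_0}]\le C\rho\delta T$. Given $\mathcal F_{t_0}$, the slope bound confines $\Theta$ to an interval of length $O(\rho T)$. By (H1), we may therefore run the block with the transitions of $M$ and the emissions of $M'$.

We apply Lemma 3(ii) with $e_t=u'+\rho'x_t$, where $|x_t-S_t|\lesssim\delta$ and

$$x_t\ge1\ \text{ if }S_t=1,\qquad x_t\le\frac{2\delta}{\sigma T}\ \text{ if }S_t=0.\tag{13}$$

With these emissions, $\Xi_t=(e_t-v')(\theta_t-u')$ in state $1$, and $\Xi_t=(e_t-u')(\theta_t-v')$ in state $0$. So (13) gives $\Xi_t\ge-C\rho^2\delta/(\sigma T)$. By Lemma 3(iii), the emission terms cost $O(\rho\delta T)$. Replacing $e_t$ by $Y'_t$ costs the same.

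It remains to construct $x_t$ so that

$$\sum\mathbb E[D_{t+1}r_t/\rho']\le C\delta T.\tag{14}$$

Any part of $r_t/\rho'$ of size $O(\delta/T)$ is harmless. In particular, if $1-\beta\le1/T$, then $x_t=S_t$ works.

**Matching the drift.** Now let $1-\beta>1/T$. Then $(1-\beta)/(1-\beta')\in[4/5,5/4]$. Assume $b^*\le1/2$; the other case is the mirror image.

Put $\lambda=1+C_*\delta$ for a large constant $C_*$. By (H2) and (H3), we can write $\Delta q=f_0+O(\delta/T)$ and $\lambda\Delta\beta=f_1+O(\delta/T)$, where

$$|f_0|\le\delta(1-\beta)\Big(b^*+\frac1{\sigma T}\Big),\qquad |f_1|\lesssim\rho\delta\min\{1-|\beta|,1-|\beta'|\}.$$

Set

$$x_t=\lambda S_t+\frac{f_0-C_*\delta q}{1-\beta'}+\xi_t,\qquad\text{where}\quad -C\delta\le\xi_t\le C\delta b^*.\tag{15}$$

The constant $C$ in (15) will not depend on $C_*$. The terms containing $C_*$ lower $x_t$ by at least $\frac45C_*\delta b^*$ in state $0$, and raise it by at least $\frac38C_*\delta$ in state $1$. Thus (13) holds for large $C_*$.

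Under action $0$ we keep $\xi_t$ fixed, apart from one reset in Case 4. The residual is then $O(\delta/T)$. Under action $1$,

$$r_t/\rho'=f_1S_t+\beta'\xi_t-\mathbb E[\xi_{t+1}\mid\mathcal F_t,X_t]+O(\delta/T).$$

There are four cases.

**Case 1: $b^*\ge\rho/16$.** Start at $\xi=0$, and use $\xi_{t+1}=\beta'\xi_t+f_1S_t$ under action $1$. This cancels the main residual. Also $|\xi_t|\lesssim\rho\delta\lesssim\delta b^*$, as required.

**Case 2: $b^*\le1/(\rho^2T)$.** Take the constant $\xi=f_1b^*/(1-\beta')$. The main residual is $f_1(S_t-b^*)$. In (14), replace $S_t$ by its posterior mean $\hat b_t$ given $\mathcal F_{t_0}$ and the observations through $X_t$.

By (12), an observation increases $\mathbb E|\hat b_t-b^*|$ by at most $2\rho b^*$. Action $0$ increases this distance by at most $1/T$, and action $1$ multiplies it by $|\beta|$. Hence

$$(1-|\beta|)\sum\mathbb E\big[|\hat b_t-b^*|\mathbf 1\{A_t=1\}\big]\lesssim1+\rho b^*T\lesssim1/\rho.$$

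Together with $|D_{t+1}|\lesssim T$, this gives (14).

In the remaining cases, $1/(\rho^2T)<b^*<\rho/16$. Note that $|f_1|\lesssim\rho\delta p$.

**Case 3: $f_1\ge0$.** Take $\xi=0$. Exits from state $1$ outnumber entries by at most one, so

$$p\sum\mathbb P(S_t=1,A_t=1)\le2+qT.$$

If $qT\le1$, the bound $|D_{t+1}|\lesssim T$ gives (14). Otherwise (H3) gives $|\Delta q|\le3\delta q$, and Lemma 6 applies to $M'$. The cost is then $O(\rho\delta\cdot qT/(\rho q))=O(\delta T)$.

**Case 4: $f_1<0$.** Start at $\xi=0$, and reset it to zero whenever the state is $1$. Under action $0$, this reset adds only $O(\delta/T)$ to the residual. Under action $1$, use

$$\xi_{t+1}=\mathbf 1\{S_{t+1}=0\}\,\frac{f_1S_t+\beta'\xi_t}{\mathbb P(S_{t+1}=0\mid S_t,A_t=1)}.$$

This cancels the main residual. An exit from state $1$ under action $1$ creates the negative value $f_1/p=O(\rho\delta)$. Later uses in state $0$ multiply it by $\beta'/(1-q)$.

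If $\beta'\ge0$, this factor lies in $[0,1]$, because $1-\beta'\ge\frac45(p+q)\ge q$. If $\beta'<0$, then $|\beta'|\le q'\le3b^*$, so the factor has magnitude at most $4b^*<1$. In both situations the bounds in (15) hold. ∎

### A.5 The learner

Let $k_{\max}$ be the largest power of two with $4k_{\max}-1\le L$. For any model, let $g_a$ be the largest power of two not exceeding $\min\{k_{\max},1/(1-|\beta_a|)\}$. Put $\ell_0=\min\{L,1/(1-\beta_+)\}$.

Episodes are grouped in pairs, and each stage receives half of them. The *pair statistic* for a covariance is $\frac12(Z_1-Z_1^\dagger)(Z_2-Z_2^\dagger)$, where $\dagger$ marks the second episode. For $\mathsf m_W$, it is the difference of the two readings. We use the convention $0/0=0$.

**Stage 1.** Split the pairs evenly among three groups of features. Each feature has a model-dependent *tolerance*.

1. Estimate $\bar y$ by the sample mean of $X_0$. The tolerance is $s$.
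2. Estimate all $\mathsf m_W$ and $\mathsf c_W$, for all readings and all $k\le k_{\max}$. Each pair is assigned at random to at most one feature. A feature of scale $k$ has probability $\omega_k=c\log_2^{-4}(2k)$, and its statistic is weighted by $1/\omega_k$. The tolerances are $\sqrt{\mathsf v}/\omega_k$ and $\mathsf v/\omega_k$, where $\mathsf v$ is the variance of the reading from the reset.
3. From constant-action episodes, estimate
$$\operatorname{Cov}\Big(X_0,\frac1j\sum_{i=1}^jX_{2i}\Big)=\frac{\rho^2}{4j}\sum_{i=1}^j\beta_a^{2i}$$
for both actions and all powers of two $j\le k_{\max}$. The tolerance is $\rho+j^{-1/4}$.

There are $O(\log_2^2(2k))$ features of scale $k$ in group 2, so their probabilities sum to at most one.

Let $w_1(M')$ be the largest discrepancy between an estimate and its value in $M'$, divided by its tolerance in $M'$. The *pilot* $\hat M$ minimizes $w_1$ within $N^{-1/2}$. From now on, hats on model parameters refer to the pilot.

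**Stage 2.** Run the experiments of A.3 at scale $\hat k=\max_a\hat g_a$. Use all four readings, with the core words for $\hat g_0,\hat g_1$ and their concatenations. Record the pair statistics and each reading from the reset.

Let $m$ be the least even integer above $C_1/\hat\sigma$. Put $n=\lfloor c_1\hat\ell_0/m\rfloor$ and $\ell=nm$, where $C_1$ is large and $c_1$ is small. If $\hat\rho>0$ and $n\ge1$, run three further experiments.

Fix a *holding action*. A *bit* takes $m$ steps of that action and reports whether the average observation exceeds the pilot's $\bar y$. A *vote* is the majority of $n$ bits.

- **Emission.** Hold throughout. For $\ell\le t<2\ell$, let $I_t$ indicate that zeros form a strict majority of the last $j$ completed bits, for every $j\le n$. Record the sums of $I_t$, $I_tX_t$, $I_tX_{t+1}$ and $I_tX_tX_{t+1}$.
- **Decay.** Take votes $Z_1,Z_2$, separated either by $a^\ell$ or by nothing. Record the pair statistics for $\operatorname{Cov}(Z_1,Z_2)$ and $\operatorname{Cov}(Z_1,Z_1-Z_2)$.
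- **Search.** Let $g\in\{1,\min(\hat g_a,\ell)\}$. Take a vote, and continue only if it is $0$. Then repeat the following trial. With probability $1/2$ play $a^g$, and call the trial *treated*. Read bits until ones fail to form a strict majority; the trial *succeeds* if this does not happen within $n$ bits. Stop at the first success or after $j_0=\lceil\ell/(m+g)\rceil$ trials. Start no trial after time $2\ell$. Record the number $\tau$ of trials and the indicators $Z^{\rm tr},Z^{\rm un}$ of a treated or untreated success.

Run these for both holding actions, both actions $a$, both values of $g$, and also with the labels $0,1$ of states and observations exchanged. Each episode uses at most $4\ell+1\le L$ observations. The boundedly many experiments of Stage 2 share its pairs equally.

Let $w_2(M')$ be the supremum of $|\bar\Psi-\mathbb E'\Psi|/\operatorname{sd}'\Psi$. Here $\Psi$ ranges over linear combinations of the statistics of one experiment, and $\bar\Psi$ is the sample mean. The learner chooses $M'$ minimizing $\max\{w_1,w_2\}$ within $N^{-1/2}$, and returns $\pi'$.

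Put $w=\max\{w_1(M),w_2(M)\}+N^{-1/2}$. For both $\hat M$ and $M'$, each Stage 1 feature differs from its true value by at most $w$ times the sum of the two tolerances. In Stage 2,

$$|\mathbb E\Psi-\mathbb E'\Psi|\le w(\operatorname{sd}\Psi+\operatorname{sd}'\Psi).\tag{16}$$

**Lemma 8.** $\mathbb Ew\lesssim N^{-1/2}$.

*Proof.* Condition on Stage 1 and expand the centered Stage 2 statistics in an orthonormal basis. This gives $\mathbb Ew_2(M)^2\lesssim1/N$. Group 1 of Stage 1 is immediate.

Consider group 2. Because the reset is uniform, a reading has mean square at most $2\mathsf v$ about its reset mean, from either starting state. By the Markov property, the pair statistics have second moments $O(\mathsf v)$ and $O(\mathsf v^2)$. Each normalized error therefore has mean square $O(\omega_k/N)$, and these sum to $O(1/N)$.

For group 3, put $\theta=1-\beta_a^2$ and $\bar S_j=j^{-1}\sum_{i\le j}S_{2i}$. If $j\theta\le1$, then $\mathbb E(\bar S_j-S_0)^2\le j\theta$. If $j\theta>1$, then $\bar S_j$ has mean square at most $2/(j\theta)$ about its stationary mean.

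Each pair statistic is thus a common term bounded by $\rho$, present when $j\theta\le1$, plus a remainder. The remainder has second moment $O(1/j+\rho^2\min\{j\theta,1/(j\theta)\})$. After division by the squared tolerances, these moments have bounded sum over powers of two. ∎

### A.6 The pilot finds the scales

From now on the argument is deterministic given $w$. By (4) we may assume $w\le c\rho$, with this constant chosen last.

Suppose $|\beta_h|=\max_a|\beta_a|\ge1/2$. Put $k=g_h$, and take $\gamma_a,\nu,\chi$ at this scale. Put $K_0=1$ if $k<k_{\max}$, and $K_0=K$ otherwise.

**Lemma 9.** Fix a small $c_2>0$. Either every policy has loss $O(H\Phi(w))$, or $w\nu/\chi\lesssim c_2$ and every $M'$ with $w_1(M')\le w$ satisfies

$$s'\asymp s,\quad|\Delta\bar y|\lesssim w,\quad g'_a\asymp g_a,\quad|\Delta\beta_a|\lesssim c_2,\quad|\Delta(\rho^2)|\lesssim c_2\nu^2.$$

*Proof.* Group 1 gives $|\Delta\bar y|\le w(s+s')$. By (1), $\sqrt{\bar y(1-\bar y)}$ changes by at most $2w$, so $s'\asymp s$.

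Let $k_1$ be the largest power of two not exceeding $\min\{k,\rho^{-4}\}$. Put $\varepsilon_1=Cw\log_2^4(2k_1)$. Since $w\le c\rho$, we may assume $\varepsilon_1\le c_2/4$.

We first bound the tolerances of $M'$. In any model, a reading of length $j\le k_{\max}$ has

$$\mathsf v\lesssim s^2/j+\rho^2\min\{g_h,j\}/j.$$

If $|\beta'_h|<1/2$, this gives $\mathsf v'\lesssim s^2/k_1$ at scale $k_1$. Otherwise, use the scale $k'=\min\{g'_h,k_1\}$ and the sign of $\beta'_h$. There $|\mathsf c'_h|\asymp\rho'^2$ and $|\mathsf c_h|\le\rho^2$, so

$$\rho'^2\lesssim\rho^2+\varepsilon_1(s^2/k'+\rho^2+\rho'^2).$$

Absorbing the last term gives $\mathsf v'\lesssim\rho^2+s^2/k_1$ at scale $k_1$. Hence the feature hypotheses of Lemma 4 hold at scale $k_1$, with accuracy $\varepsilon_1$ and word lengths $\min\{g_a,k_1\}$.

Suppose $k_1<k$. At both scales $\nu\asymp\chi\asymp\rho$, so Lemma 4 applies. It gives the last two conclusions, and $\min\{g'_a,k_1\}\asymp\min\{g_a,k_1\}$. If $j=\max\{g_a,g'_a\}>k_1$, the group 3 feature at $j$ is of order $\rho^2$ in one model. It differs between the models by $O(w\rho)$, so it is of order $\rho^2$ in both. This forces $g_a\asymp g'_a\asymp j$.

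Suppose $k_1=k$ and $\varepsilon_1\nu\le c_2\chi$. Lemma 4 then gives all the conclusions. For $g'_a\asymp g_a$, note that $\gamma_a\le3(1-|\beta_a|)$ when $k<k_{\max}$.

Finally, suppose $k_1=k$ and $\varepsilon_1\nu>c_2\chi$. Then $\rho\le\nu/2$, so $\nu\le2/\sqrt k$. Lemma 5(i) bounds the loss per step by $O(k^{-1/2}\min\{\sqrt{\varepsilon_1},K_0\varepsilon_1\})$. If $K_0\le\log_2^4(2k)$, this is $O(w)$. Otherwise $K_0=K$, $k\asymp L$ and $\varepsilon_1\lesssim\min\{1,Kw\}$, so it is $O(\Phi(w))$. ∎

In the second alternative, Stage 2 contains a tuned design, and $\mathsf v,\mathsf v'\lesssim\nu^2$ for its readings. By (16), **Lemma 4 holds for the final model with $\varepsilon=Cw$**. The unsigned reading has mean $\bar y+\hat k^{-1}\sum_{i<\hat k}\bar z_{h^i}$, so we also have $|\Delta\bar y|\lesssim w\nu$.

### A.7 Accuracy of the sequential experiments

Assume the second alternative of Lemma 9, and $\sigma\ell_0>C_0$ for a large constant $C_0$. Label the actions so that $\beta_0=\beta_+$, and use the experiments that hold with action $0$.

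Here $\ell_0\lesssim k$, so $\nu\asymp\chi\asymp\rho$. The results of A.6 give $m\asymp1/\sigma$, $\ell\asymp\ell_0$ and

$$|\Delta u|+|\Delta v|\lesssim w\rho,\qquad|\Delta p_0|+|\Delta q_0|\lesssim\frac w\ell,\qquad|\Delta\beta_a|\lesssim w\Big(1-|\beta_a|+\frac1\ell\Big).\tag{17}$$

Define

$$T=\Big\lfloor\min\Big\{H,\frac1{1-\beta_0},\frac1{1-\beta'_0}\Big\}\Big\rfloor,\quad K_1=\frac T\ell,\quad\Gamma=\frac1{K_1}+2^{-n},\quad\delta=\frac{w\sqrt{K_1}}\rho+\frac{wK_1\sqrt\Gamma}s.$$

Choose $C_1$, then $c_1$, then $C_0$. We may then assume that $n$ and $K_1$ are large. By Chebyshev's inequality, we may also assume that a bit read in a constant state errs with probability at most $1/64$ in both models.

That error probability differs between the models by $O(w)$. To see this, use the second bound in (3) if $\rho\le s^2/2$, and the first otherwise.

Consequently, in a constant state, the strings of $j$ bits with at least $j/2$ errors have total probability at most $4^{-j}$. Their probabilities differ between the models by $O(wj4^{-j})$ in total.

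**Lemma 10.** If $\delta\le c$, the hypotheses of Lemma 7 hold with $C\delta$ in place of $\delta$.

*Proof.* **Emissions.** Let $N_i=\sum_tI_t\mathbf 1\{S_t=i\}$. With probability at least $1/4$, the state stays at $0$. On that event each $I_t$ has mean at least $2/3$. So $\mathbb EN_0\gtrsim\ell$.

Given the hidden path, $I_t$ has mean at most $4^{-j}$ if the last $j\le n$ bits were read in state $1$. Sum this bound, or its square root, over each sojourn in state $1$. The number of entries into that state has first and second moments $O(1/K_1)$. With Minkowski's inequality we obtain, in both models,

$$\mathbb EN_1\lesssim m\Gamma,\qquad\|N_1\|_2\lesssim m\sqrt\Gamma.$$

Apply (16) to

$$\Psi=\sum_tI_t(X_t-u)(X_{t+1}-P_0(v)).$$

In $M$, each term has conditional mean zero given $\mathcal F_t$. In $M'$, that mean is $I_t\Delta u\,(P'_0(u')-P_0(v))$ in state $0$, where the last factor has magnitude of order $\rho$. In state $1$, it is $O(I_tw\rho^2)$.

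The conditional second moments are $O(I_t\bar us^2)$ in state $0$ and $O(I_ts^4)$ in state $1$. The centered terms are martingale differences along even times, and also along odd times. Both standard deviations are therefore at most

$$C\big(s\sqrt{\ell\bar u}+s^2\sqrt{m\Gamma}+\ell\rho|\Delta u|\big).$$

Meanwhile $|\mathbb E'\Psi|\ge c\ell\rho|\Delta u|-Cw\rho^2m\Gamma$. Using $m\rho^2\asymp s^2$, we conclude that

$$|\Delta u|\lesssim w\sqrt{\bar u/n}+ws\sqrt\Gamma/n.$$

If $\bar u\ge s^2/2$, the first term dominates, and (3) over $T$ steps is $O(w\sqrt{K_1m})=O(\delta)$. Otherwise (1) gives $\rho\asymp s^2\asymp1/m$. Apply the second bound of (3) if the first term dominates, and the first bound if not. The result is $O(w\sqrt{K_1m}+wK_1\sqrt\Gamma/s)=O(\delta)$.

The mirrored experiment treats $v$. With (17), this proves (H1).

**Decay.** If $1-|\beta_a|>1/\ell$, then (H2) follows from (17). Otherwise put $B=\beta_a^\ell$, which is at least $c$ because $\ell$ is even.

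With no gap, $\operatorname{Cov}(Z_1,Z_2)\ge1/8$. The gap multiplies this covariance by exactly $B$. Thus $1-B$ is the difference of the two values of $\operatorname{Cov}(Z_1,Z_1-Z_2)$, divided by the covariance with no gap.

The statistics in the numerator have second moments $O(\mathbb P(Z_1\ne Z_2))=O(\Gamma+1-B)$. By (16) and $w\le\sqrt\Gamma$,

$$|\Delta B|\lesssim w\sqrt{\Gamma+1-B}\lesssim w\sqrt{K_1}(1-B)+w\sqrt\Gamma\le\rho\delta(1-B)+\delta/K_1.$$

By (17), $|\Delta\beta_a|\lesssim|\Delta B|/\ell$, which proves (H2). If $T<H$, then (H2) and the definition of $T$ show that every $1-\beta_a$ and $1-\beta'_a$ is at least $c/T$. Lemma 3(i) therefore gives slopes $O(T)$ in both models.

**Search: the identity.** Use $g=1$ if $\beta_a\le1/2$, and $g=\min\{\hat g_a,\ell\}$ otherwise. Then $1/g\asymp1-\beta_a+1/\ell$. Now put $B=\beta_a^g$ and $Q=q_a\sum_{i<g}\beta_a^i\asymp gq_a$. By (17), $|\Delta B|\lesssim w$.

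Let $\psi_i$ be the probability that the bit test succeeds from state $i$. Summing over the first entry into state $1$ gives $\psi_0\lesssim m/T+4^{-n}\lesssim\Gamma/n$. Also $\psi_1\ge\frac23(1-1/K_1)$, so $\psi_1-\psi_0\ge1/2$.

Treatment changes the mean of the state from $S$ to $Q+BS$. Summing conditional expectations over trials gives

$$2\mathbb EZ^{\rm tr}-2B\,\mathbb EZ^{\rm un}=\mathsf a\,\mathbb E\tau,\qquad\mathsf a:=(1-B)\psi_0+(\psi_1-\psi_0)Q.\tag{18}$$

**Search: the sampling error.** Put $t_Q=\min\{j_0,1/Q\}$. From either state, a trial succeeds with probability at least $Q/4$. Hence $\|\tau\|_2\lesssim t_Q$.

Call a trial *quiet* if it fails and the state is $0$ throughout its test, including at the end. From state $0$, a trial is not quiet with probability $O(Q+\Gamma/n)$. Its expected duration on the quiet event is $O(m+g)$.

With probability at least $1/4$, the initial vote and the state after it are both $0$. Since $j_0\le n$, a union bound and Markov's inequality show that $\tau>ct_Q$ with probability at least $1/8$. Thus $\mathbb E\tau\asymp\|\tau\|_2\asymp t_Q$ in each model. By (16), $t'_Q\asymp t_Q$ and $|\Delta\mathbb E\tau|\lesssim wt_Q$.

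A success requires a wrong initial vote or a trial that is not quiet. With $\bar Q=Q+Q'$, the sum $\bar P$ of the two success probabilities is therefore $O(\Gamma+\bar Qt_Q)$. From (16) and (18),

$$|\Delta\mathsf a|\lesssim\frac{w\sqrt{\bar P}}{t_Q}\lesssim w\Big(\bar Q+\sqrt{\bar Q/j_0}+\frac{\sqrt\Gamma}{j_0}\Big)\lesssim w\sqrt{K_1}\,\bar Q+\frac{w\sqrt\Gamma}{j_0}\lesssim\delta\Big(\bar Q+\frac{m+g}T\Big).$$

**Search: the test probabilities.** By (H1) and (17), the laws of $\ell$ holding steps from a given state differ by $O(\delta)$. So $|\Delta\psi_i|\lesssim\delta$.

For $\psi_0$ we need a sharper bound. Decompose by the time $t$ of the first entry into state $1$, and by the string of $j=\lfloor t/m\rfloor$ bits completed before it. Each term has three factors:

- The entry time has probability at most $1/T$, which changes by $O(|\Delta q_0|)$.
- The surviving strings have total probability at most $4^{-j}$, with total change $O(wj4^{-j})$.
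- The probability of completing the test changes by $O(\delta)$.

Summing, and including the event of no entry, gives

$$|\Delta\psi_0|\lesssim m|\Delta q_0|+\delta m/T+wn4^{-n}\lesssim m|\Delta q_0|+\delta m/T.$$

Also $\psi_0|\Delta B|\lesssim w\Gamma/n\lesssim\delta m/T$. Solving the definition of $\mathsf a$ for $Q$ now yields

$$|\Delta Q|\lesssim\delta\Big(Q+\frac{m+g}T\Big)+(1-B)m|\Delta q_0|,\qquad|\Delta q_a|\lesssim\frac{|\Delta Q|}g+wq_a.$$

First take $a=0$. Then $g\asymp\ell$, $1-B\le1/K_1$ and $m|\Delta q_0|\lesssim w$. Hence $|\Delta q_0|\lesssim\delta/T$. Substituting this bound for either action gives $|\Delta q_a|\lesssim\delta(q_a+(1+m/g)/T)$.

Since $m/g\lesssim1+(1-\beta_a)/\sigma$, this is (H3) for $q_a$. The mirrored search treats $p_a$. ∎

### A.8 Conclusion of the upper bound

We show that $\mathrm{Loss}\lesssim H\Phi(w)$ in every case.

**Fast actions: $\max_a|\beta_a|<1/2$.** Put $\chi_0=\max_a\max\{|C_a|,\rho^2|\beta_a|\}$. Stage 1 at scale one, together with (8), gives

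$$|\Delta\bar y|+|\Delta C_a|+|\Delta(\rho^2\beta_a)|+\chi_0|\Delta\beta_a|\lesssim w.$$

Let $z_t^-$ be the predicted mean of $z_t$ before $X_t$. Then $\mathbb E|z^-_{t+1}|\le\frac12\mathbb E|z_t^-|+2\chi_0$. So $\mathbb E|z_t^-|\lesssim\chi_0$, and every policy has loss $O(H\chi_0)$. We may therefore assume $\chi_0\ge Cw$. Then $\chi'_0\asymp\chi_0$, $|\beta'_a|\le3/4$, and all slopes are bounded.

Use (6) with $e_t=\bar y'+z_t$. Write $[\cdot]_0^1$ for the difference between the two observation branches, so $J_t=[\beta'_{A_t}D_{t+1}]_0^1$. Given the public history, the covariance of $z_t$ and $X_t$ is $\rho^2/4-(z_t^-)^2$. The conditional mean of $D_{t+1}r_t-J_t\Xi_t$ is therefore

$$\tfrac14\big[D_{t+1}\Delta(\rho^2\beta_{A_t})\big]_0^1+O\big(w+|z_t^-|\max_a|\Delta\beta_a|\big).$$

Its expectation is $O(w)$. The other gap is bounded in the same way, so $\mathrm{Loss}\lesssim Hw$.

For the remaining cases, we may assume the second alternative of Lemma 9.

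**Weak signal: $\sigma\ell_0\le C_0$.** Lemma 5 applies, since $|\Delta\beta_a|\le c\gamma_a$ transfers the condition on $K_0$ to $M'$. It gives $\mathrm{Loss}\lesssim H\Lambda\min\{\chi,w\nu K_*\}$.

If $k=k_{\max}$ and $\sigma L\le C_0$, take $T=H$. Then $\nu\lesssim s/\sqrt L$ and $K_*\lesssim K$. Hence

$$\mathrm{Loss}\lesssim HL^{-1/2}\min\{1,\sqrt{Kw},K^2w\}\lesssim H\Phi(w).$$

Otherwise $\ell_0<L$, so $1-\beta_a\ge1/\ell_0\gtrsim1/k$. Both models then have slopes $O(\ell_0)$, and $K_*\lesssim1$. Moreover, either $K_0=1$ or $\sigma k\gtrsim1$, so $\Lambda\lesssim1$. Thus $\mathrm{Loss}\lesssim Hw$.

**Strong signal: $\sigma\ell_0>C_0$.** Lemmas 7 and 10, together with (4), give

$$\mathrm{Loss}/H\lesssim\rho\min\{1,\delta\}\lesssim w\sqrt{K_1}+\sqrt\sigma\min\{1,K_1w2^{-n/2}\}.$$

If $\ell_0<L$, then $K_1\lesssim1$ and this is $O(w)$. If $\ell_0=L$, then $K_1\lesssim K$ and $\sigma\asymp n/L$. The bound is then $O(\Phi(w))$, because

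$$\sup_{n\ge1}\sqrt n\min\{1,x2^{-n/2}\}\lesssim\min\{x,\sqrt{\log(1+x)}\}.$$

The function $\Phi$ is increasing and concave, with $\Phi(0)=0$. Lemma 8 and Jensen's inequality give $\mathbb E\,\mathrm{Loss}\lesssim H\Phi(N^{-1/2})$. Since $\mathrm{Loss}\le H$, the upper bound follows. ∎

## B The adaptive lower bound for every window

We return to the values $\pm1$ and set $\mu=0$.

### B.1 Two pairs and one comparison

Put $\beta=1-1/(2H)$ and let $0<\theta\le1/4$. For $j\in\{0,1\}$, define $M_j$ by

$$\mathbb E[S_{t+1}\mid S_t,A_t]=b+\beta S_t-\frac\theta H\varphi(S_t)\mathbf 1\{A_t\ne j\}.$$

The *absorbing pair* has $b=-1/(2H)$ and $\varphi(s)=\mathbf 1\{s=1\}$. The *drift pair* has $b=1/(2H)$ and $\varphi(s)=s$. Both are legal.

Fix any learner. Let $\mathbb P_j$ be the joint law of its randomness, its training record, and the deployment path including hidden states.

**Lemma 11.** If $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/300$, the learner's expected losses in $M_0$ and $M_1$ sum to at least $\rho\theta H/600$.

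*Proof.* Compare the learner with the constant action $j$ in $M_j$. Unrolling the mean recursion shows that its expected loss is at least

$$\frac{\rho\theta}{2H}\sum_{t\le H-2}W_t\,\mathbb E_j[\varphi(S_t)\mathbf 1\{A_t\ne j\}],\qquad W_t=\sum_{i\le H-2-t}\beta^i.$$

Here $(H-1-t)/2\le W_t\le H-1-t$. The two expectations sum to at least $\mathbb E_0\varphi(S_t)-2\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)$.

For the absorbing pair, $\mathbb E_0\varphi(S_t)\ge3/16$. For the drift pair, $\mathbb E_0S_{t+1}\ge\beta\mathbb E_0S_t+1/(4H)$. In both cases, $\mathbb E_0\varphi(S_t)\ge t/(8H)$.

For $H\ge8$, we have $\sum_tW_tt/(8H)\ge H^2/150$ and $\sum_tW_t\le H^2/2$. The claim follows. ∎

### B.2 The absorbing pair

Take $\rho=1$, so the state is observed. A transition from $+1$ contributes at most $\theta^2/H$ to the Kullback–Leibler divergence. A transition from $-1$ contributes nothing.

The expected number of steps in state $+1$ is at most $\min\{L,2H\}$ per training episode, and at most $H$ in deployment. The chain rule gives

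$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\theta^2(2N/K+1).$$

Take $\theta=c\min\{1,\sqrt{K/N}\}$. Pinsker's inequality and Lemma 11 yield

$$R_{\rm sym}\gtrsim H\min\{1,\sqrt{K/N}\}.\tag{19}$$

For $L\ge H$, this is already the required bound.

### B.3 The drift pair

Let $L\le H$, $\theta=1/300$ and $\rho\le1/2$. Put $\lambda=\rho\sqrt L$.

Within a training episode, let $x_t,x'_t$ be the predicted hidden means under $M_0,M_1$, computed from the same history. These filters do not depend on how actions are chosen. An observation updates $x$ to $x^+=(x+\rho X)/(1+\rho Xx)$. All norms below are $L^2$ norms under $M_0$.

The increment $x_t^+-x_t$ is conditionally centered and bounded by $2\rho$. Induction gives $\|x_t^+\|\le2\rho\sqrt{t+1}+t/H\lesssim\lambda+1/K$. Next,

$$x^+-x'^+=(x-x')\frac{1-\rho^2}{(1+\rho Xx)(1+\rho Xx')}.$$

The square of the fraction is $1-2\rho X(x+x')+O(\rho^2)$. Since $X$ has conditional mean $\rho x$, this square has conditional mean at most $1+C\rho^2$. The two transition slopes differ by $\theta/H$, so

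$$\|x_{t+1}-x'_{t+1}\|\le(1+C\rho^2)\|x_t-x'_t\|+\|x_t^+\|/H.$$

It follows that $\|x_t-x'_t\|\lesssim e^{C\lambda^2}(\lambda+1/K)/K$ throughout the episode.

Each observation contributes $O(\rho^2\|x_t-x'_t\|^2)$ to the divergence. For any adaptive learner, the chain rule therefore gives

$$\mathrm{KL}_{\rm train}\lesssim Ne^{C\lambda^2}\Big(\frac{\lambda^4}{K^2}+\frac{\lambda^2}{K^4}\Big).\tag{20}$$

Put $r=K/\sqrt N$, and choose $\lambda=c\min\{\sqrt L,\sqrt{\log(1+r)},Kr\}$. If $r\le1$, then $\lambda^4\le c^4r^2$ and $\lambda^2\le c^2K^2r^2$. If $r>1$, then $e^{C\lambda^2}\le1+r$ and $\lambda^2\le c^2\log(1+r)$. In both cases, the right side of (20) is $O(c^2)$.

For small $c$, the training laws are thus within $1/600$ in total variation. Coupling the deployment transitions adds at most $\theta/2=1/600$. Lemma 11 now gives

$$R_{\rm sym}\gtrsim H\min\Big\{1,\ L^{-1/2}\sqrt{\log(1+K/\sqrt N)},\ L^{-1/2}K^2/\sqrt N\Big\}.$$

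Together with (19), this proves $R_{\rm sym}\gtrsim F$. Class inclusion and Appendix A complete the proof of Theorem 1. ∎
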